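\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Att}{\mathcal{R}^-}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\begin{document}

\title{Ties in Argument Ranking with Categoriser Function:
Sharp Bounds for Uniformly Random Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ranking-based semantics are meant to separate arguments that extension-based
semantics leave undistinguished. Pu et al.\ showed that the categoriser
function gives every finite argumentation framework a unique strength
valuation, and that the induced ranking satisfies six ranking axioms. However,
this does not tell us how often the ranking contains a tie, or how much better
a semantics with the same axioms can do. In this paper, we answer both
questions for a uniformly random framework on $n$ arguments, with self-attacks
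allowed, as $n\to\infty$. The categoriser ranking has a tie with probability
$(\frac32+o(1))\binom n2 2^{-n}$. In addition, almost every framework is the
only one on its arguments with its valuation. Finally, every counter-transitive
semantics has a tie with probability at least $(\frac54-o(1))\binom n2 2^{-n}$,
and a refinement of the categoriser ranking attains this bound while keeping all
six axioms. Thus, under these axioms, one sixth of the tie probability can be
removed, and asymptotically no more.
\end{abstract}

\section{Introduction}

Abstract argumentation \cite{dung} models a debate as a set of arguments with
an attack relation. Its classical semantics sort the arguments into very few
classes, so that many of them receive the same status. Graded valuations
\cite{cayrol} and ranking-based semantics \cite{amgoud} were introduced to make
finer distinctions, and they are usually compared through the axioms that they
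satisfy \cite{bonzon}.

A standard example is the categoriser function of Besnard and Hunter
\cite{besnard}. Pu, Luo, Zhang and Luo \cite{pu} prove that its equations have
a unique solution on every finite framework, and rank the arguments by this
solution. They observe that arguments with the same attackers are tied, and
that the ranking satisfies six of the axioms of \cite{amgoud}.

However, ties also arise by accident, because the categoriser sees only the
\emph{sum} of the strengths of the attackers. For the same reason, different
frameworks can share a valuation, as Oren and Yun point out in their study of
attack inference \cite{oren}. This leaves the following questions. How often
does the categoriser ranking contain a tie? What share of the ties is
accidental? How many could another semantics avoid without giving up the
axioms?

We are not aware of earlier bounds for these questions. The closest results
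lie in two other areas. Colour refinement separates all vertices of almost
every graph \cite{bes}, with exponentially small failure probability
\cite{bk}. It keeps the whole multiset of neighbouring colours, so accidental
equalities of sums play no role there. Such equalities are central to the
singularity problem for random sign matrices
\cite{komlos,kks,tikhomirov,hu}, where the aim is to show that equal or
opposite rows or columns are the main cause of singularity. Our problem has
the same flavour, but the strengths solve a non-linear system. From that area
we borrow the ideas of exposing one row at a time \cite{komlos} and of counting
by exchanging many rows \cite{kks}.

In this paper, we answer the three questions asymptotically for the uniform
distribution on frameworks with $n$ arguments, self-attacks included. The
categoriser has a tie with probability $(\frac32+o(1))\binom n2 2^{-n}$, and
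accidents contribute a vanishing share of it (Theorem~\ref{thm:cat}). The same
analysis shows that the valuation determines almost every framework
(Theorem~\ref{thm:det}). Among all semantics that satisfy the six axioms, the
least possible constant in place of $\frac32$ is $\frac54$
(Theorems~\ref{thm:low} and~\ref{thm:opt}). The paper is organized as follows.
Section~2 fixes the notation and recalls some standard estimates. Section~3
analyzes the ties of the categoriser. Section~4 relates ties to the ranking
axioms, and Section~5 concludes.

\section{Preliminaries}

\subsection{Abstract argumentation framework and categoriser valuation}

\begin{definition}[Abstract Argumentation Framework]
A framework $\langle\mathcal X,\mathcal R\rangle$ consists of a finite set
$\mathcal X$ of arguments and a relation
$\mathcal R\subseteq\mathcal X\times\mathcal X$. If $(y,x)\in\mathcal R$, then
$y$ attacks $x$. The set of attackers of $x$ is $\Att(x)$.
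\end{definition}

For $\mathcal X=\{x_1,\dots,x_n\}$, we identify a framework with its
\textbf{attack matrix} $D\in\{0,1\}^{n\times n}$, where $D_{ij}=1$ iff $x_j$
attacks $x_i$. The $i$-th row is $D_i$, and its sum is $d_i=|\Att(x_i)|$. By
\cite[Thm.~2]{pu}, the \textbf{categoriser equations}
\begin{equation}\label{eq:cat}
 1/v_i=1+D_iv,\qquad i=1,\dots,n,
\end{equation}
have exactly one solution $v\in(0,1]^n$. This column vector is the
\textbf{valuation} of $D$, and $v_i=v(x_i)$ is the strength of $x_i$. For a
valuation $v$, consider the sets of row vectors
\[
 \A_i(v)=\{r\in\{0,1\}^n: 1+rv=1/v_i\},\qquad N_i(v)=|\A_i(v)|.
\]
We omit $v$ when it is clear.

\begin{remark}
By uniqueness, a matrix has valuation $v$ iff its $i$-th row lies in $\A_i(v)$
for every $i$ (see also \cite[Prop.~7]{oren}). Hence exactly $\prod_iN_i(v)$
matrices have valuation $v$.
\end{remark}

\subsection{Ties in ranking-based semantics}

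A \textbf{ranking-based semantics} $\Gamma$ assigns to every framework a total
and transitive relation $\succeq$ on its arguments, read as ``at least as
acceptable as''. Its strict part is $\succ$ and its symmetric part is $\simeq$.
The \textbf{categoriser-based semantics} $\mathrm{Cat}$ puts $x\succeq y$ iff
$v(x)\ge v(y)$.

\begin{definition}[Tie Probability]
A tie is a pair of distinct arguments with $x\simeq y$. The tie probability
$p_n(\Gamma)$ is the fraction of the $2^{n^2}$ frameworks on
$\{x_1,\dots,x_n\}$ in which $\Gamma$ has at least one tie.
\end{definition}

\begin{definition}[Twins and Rivals]
Distinct arguments $x,y$ are twins if they have the same attackers outside
$\{x,y\}$ and equally many attackers inside $\{x,y\}$. Twins are rivals if they
attack each other and neither attacks itself.
\end{definition}

\begin{proposition}\label{prop:twins}
Twins have equal strength. In a uniformly random framework, a given pair are
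twins with probability $\frac32 2^{-n}$ and rivals with probability
$\frac14 2^{-n}$. Two given different pairs are both twins with probability at
most $4^{1-n}$.
\end{proposition}
\begin{proof}
Let $x_1,x_2$ be twins in $D$, and let $v$ be the valuation of the matrix
obtained by replacing $D_1$ with $D_2$. Then $v_1=v_2$, hence $D_1v=D_2v$, and
so $v$ is also the valuation of $D$.

Two rows agree outside the pair with probability $2^{2-n}$. Of the $16$ attack
patterns inside the pair, six give twins and one gives rivals. For two
different pairs, choose in each an argument that is not in the other. Given all
remaining rows, each of the two chosen rows has at most two admissible values.
\qed
\end{proof}

\begin{example}
Take four arguments, where $x_1$ attacks $x_2$ and $x_3$, and these two attack
$x_4$. Then $v=(1,\frac12,\frac12,\frac12)^T$. The arguments $x_2,x_3$ are
twins, whereas the tie between $x_2$ and $x_4$ comes from the accident
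$1=\frac12+\frac12$. Here $N_1=1$ and $N_2=N_3=N_4=4$, so $64$ frameworks share
this valuation.
\end{example}

\subsection{Standard estimates}

Throughout, $n$ is sufficiently large, logarithms are natural, and the
constants in $O$, $\Omega$ and $\Theta$ are absolute. We write $\|\cdot\|$ for
the Euclidean and the operator norm, $\|\cdot\|_F$ for the Frobenius norm,
$\one$ for the all-ones column and $e_i$ for the unit columns. For a matrix $D$
with valuation $v$, put
\[
 H=D-\tfrac12\one\one^T,\qquad V=\diag(v),\qquad
 \mu=\Big(1+\tfrac12\sum\nolimits_iv_i\Big)^{-1}.
\]
Primed symbols refer in the same way to a matrix $D'$. We use the following
known facts.

\begin{description}
\item[(F1)] (Hoeffding, Chernoff; see \cite{vershynin}.) A sum of independent
variables with ranges of lengths $l_i$ exceeds its mean by at least $t$ with
probability at most $\exp(-2t^2/\sum l_i^2)$. A binomial variable with mean $m$
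is below $m/2$ with probability at most $e^{-m/8}$.
\item[(F2)] (Erd\H os \cite{erdos}.) If $|a_1|,\dots,|a_m|\ge a>0$ and the
$\xi_i$ are independent uniform bits, then $\sum a_i\xi_i$ lies in a given
interval of length $h$ with probability $O((1+h/a)/\sqrt m)$.
\item[(F3)] For uniformly random $D$, the probability that $\|H\|>K\sqrt n$ is
at most $(81e^{-K^2/2})^n$. This follows from (F1), since
$\|H\|\le2\max a^THb$ with $a,b$ ranging over a $\frac14$-net of the unit
sphere of size at most $9^n$ \cite[Ch.~4]{vershynin}.
\item[(F4)] (B\'ezout.) A system of $n$ quadratic polynomials in $n$ variables
has at most $2^n$ common zeros at which its Jacobian is non-singular.
\item[(F5)] (Odlyzko \cite{odlyzko}.) A $t$-dimensional subspace of
$\mathbb R^n$ contains at most $2^t$ points of a translate of $\{0,1\}^n$,
since some $t$ coordinates determine its points.
\end{description}

\section{Argument ties with categoriser function}

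If $x_1$ and $x_2$ are tied, we may give $x_1$ the attackers of $x_2$ without
changing the valuation. The old attackers then form an alternative to the new
ones. We will count ties by counting such alternatives.

Call two rows \emph{similar} if they agree in the coordinates $3,\dots,n$. A
similarity class in $\A_i$ has at most two members, because among
$0,v_1,v_2,v_1+v_2$ only the middle two can coincide. Let
\[
 Z(D)=|\{r\in\A_1(v): r\text{ is not similar to }D_1\}|.
\]
Let $P_0$ be the uniform distribution on attack matrices, and let $P_1$ be
$P_0$ conditioned on $D_1=D_2$. A statement about $\Pr$ or $\mathbb E$ is meant
for both distributions. In both cases $\Pr\le2^nP_0$, every row is uniform, and
the rows $D_3,\dots,D_n$ are independent of each other and of $(D_1,D_2)$.

Our aim is to show that $\mathbb EZ$ is small. Since $Z$ can be exponentially
large, even exponentially rare matrices have to be controlled.

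\subsection{Strength valuation of typical frameworks}

\begin{definition}[Tame and Regular Matrices]
Let $B=\{i:d_i<n/4\}$. The matrix $D$ is tame if $\|H\|\le\sqrt n\log n$ and
$|B|\le\log n$. It is regular if $\|H\|\le4\sqrt n$ and $B=\emptyset$.
\end{definition}

A uniform row has sum below $n/4$ with probability at most $e^{-n/8}$. Hence
$P_0(|B|>\log n)\le2^ne^{-(n\log n)/8}$, and (F3) gives
\begin{equation}\label{eq:tame}
\begin{aligned}
 \Pr(D\text{ is not tame})&\le e^{-\Omega(n\log n)},\\
 \Pr(D\text{ is not regular})&\le(162e^{-8})^n+ne^{-n/8}=e^{-\Omega(n)}.
\end{aligned}
\end{equation}

\begin{lemma}[Nearly constant strengths]\label{lem:flat}
If $D$ is tame, then $\mu=(1+o(1))\sqrt{2/n}$, $v_i\ge1/(3\sqrt n)$ for all
$i$, $v_i\le9/\sqrt n$ for $i\notin B$, and
\[
 \sum\nolimits_{i\notin B}(v_i-\mu)^2=O\big((1+|B|)\,\|H\|^2/n^2\big).
\]
In particular, $\|v-\mu\one\|=O(n^{-1/2})$ if $D$ is regular.
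\end{lemma}
\begin{proof}
Let $S=\sum v_i$. By \eqref{eq:cat}, every $v_i$ is at least $1/(1+S)$. For
$i\notin B$ this gives $D_iv\ge n/(4(1+S))$, so $v_i\le4(1+S)/n$. Therefore
\[
 \|v\|^2\le|B|+4S(1+S)/n.
\]
Multiplying \eqref{eq:cat} by $v_i$ and summing gives $n=S+S^2/2+v^THv$. Both
$S$ and $|v^THv|\le\|H\|\|v\|^2$ are $o(n+S^2)$. Hence
$S=(1+o(1))\sqrt{2n}$, which yields the bounds on $\mu$ and $v_i$, and also
$\|v\|^2=O(1+|B|)$. Finally, \eqref{eq:cat} reads $1/v_i=1/\mu+(Hv)_i$, that
is, $v_i-\mu=-\mu v_i(Hv)_i$. Square this and sum over $i\notin B$.
\qed
\end{proof}

\begin{lemma}[Linearised equations]\label{lem:lin}
Let $D'$ be any attack matrix with $\|H'\|\le4\sqrt n$.
\begin{enumerate}
\item[(a)] If $\Lambda$ is diagonal with entries in $[0,81/n]$, then
$I+\Lambda D'$ has an inverse of norm $O(1)$.
\item[(b)] There is an absolute constant $C_0>0$ with the following property.
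If $v$ is the valuation of some regular matrix and the row
$w\in\{-1,0,1\}^n$ satisfies $wv=0$, then
$\|w(I+V^2D')^{-1}-w\|\le C_0\|w\|/\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), put $a=\Lambda\one$, so that
$I+\Lambda D'=(I+\frac12a\one^T)+\Lambda H'$. The first term has the inverse
$I-a\one^T/(2+\one^Ta)$, of norm $O(1)$. The second has norm $O(n^{-1/2})$.

For (b), the difference in question equals $-wV^2D'(I+V^2D')^{-1}$, and
\[
 wV^2D'=\tfrac12\Big(\sum\nolimits_iw_iv_i^2\Big)\one^T+wV^2H'.
\]
Since $wv=0$, Lemma~\ref{lem:flat} gives
$\sum w_iv_i^2=\sum w_iv_i(v_i-\mu)=O(\|w\|/n)$. So both terms have norm
$O(\|w\|/\sqrt n)$, and (a) with $\Lambda=V^2$ finishes the proof.
\qed
\end{proof}

Next we describe what happens to an equality $wv=0$ when one argument receives
new attackers.

\begin{lemma}[Changing one row]\label{lem:row}
Let $D,D'$ be regular matrices that agree outside row $j$, and let
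$t=v'_j-v_j$. Let $w\in\{-1,0,1\}^n$ satisfy $wv=0$, and put
$c=w(I+V^2D)^{-1}$. Then
\[
 wv'=t\,\big(c_j+O(1/n)\big)\qquad\text{and}\qquad \mu'-\mu=O(|t|/n).
\]
If, moreover, $|c_j|\ge n^{-0.9}$ and $wv'=0$, then $v'=v$.
\end{lemma}
\begin{proof}
Write $\Delta=v'-v=te_j+y$, where $y_j=0$. Subtracting the equations
\eqref{eq:cat} gives $\Delta_i=-v_iv'_iD_i\Delta$ for $i\ne j$. Let $\Lambda$
be diagonal with $\Lambda_{ii}=v_iv'_i$ for $i\ne j$ and $\Lambda_{jj}=0$. Then
$(I+\Lambda D)y=-t\Lambda De_j$. By Lemma~\ref{lem:lin}(a),
\begin{equation}\label{eq:y}
 \|y\|=O(|t|/\sqrt n),\qquad\text{hence}\qquad
 \sum\nolimits_i|\Delta_i|=O(|t|).
\end{equation}
This bounds $\mu'-\mu=-\frac12\mu\mu'\sum\Delta_i$ as claimed.

Let $M=I+V^2D$. For $i\neq j$ we have
$(M\Delta)_i=\Delta_i-(v_i/v'_i)\Delta_i=\Delta_i^2/v'_i$, while
$(M\Delta)_j=t+O(|t|/n)$. All entries of $c$ are $O(1)$ by
Lemma~\ref{lem:lin}(b), and $|t|=O(n^{-1/2})$. Thus
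\[
 wv'=w\Delta=cM\Delta=c_jt+O(|t|/n)+O(\sqrt n\,\|y\|^2)=c_jt+O(|t|/n).
\]
Under the additional assumptions this forces $t=0$, and then $v'=v$ by
\eqref{eq:y}.
\qed
\end{proof}

\subsection{Counting schema for categoriser equations}

We now show that valuations with many alternative rows are very rare. Such a
valuation is a non-singular solution of many square systems in which some
arguments have several equations and others have none. Few systems of this kind
are solved by a nearly constant vector. Fix
\[
 \delta=\min\{1/100,\ 1/(4C_0^2)\},\qquad k=\lceil n/\sqrt{\log n}\,\rceil .
\]

\begin{definition}[Bases and Rich Valuations]
A system is a sequence $(i_1,r_1),\dots,(i_n,r_n)$ with
$1\le i_1\le\dots\le i_n\le n$ and $r_l\in\{0,1\}^n$. Its excess is the number
of $l$ with $i_l=i_{l+1}$. For a valuation $v$, put
$g(i,r)=r+v_i^{-2}e_i^T$. The system is a basis of $v$ if
$r_l\in\A_{i_l}(v)$ for all $l$ and the $n$ vectors $g(i_l,r_l)$ are linearly
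independent. The valuation $v$ is rich if it has at least $3^{-n}\prod_iN_i(v)$
bases of excess at least $k$.
\end{definition}

\begin{lemma}[Rich valuations are rare]\label{lem:rich}
$\Pr(D\text{ is tame and }v\text{ is rich})\le e^{-\Omega(n\sqrt{\log n})}$.
\end{lemma}
\begin{proof}
Let $\mathcal S$ be the set of systems of excess at least $k$ that are a basis
of the valuation of some tame matrix. For $r\in\A_i(v)$, the polynomial
$X_i(1+rX)-1$ vanishes at $X=v$ and has gradient $v_ig(i,r)$ there. By (F4), a
system is a basis of at most $2^n$ valuations. Since $\prod N_i(v)$ matrices
have valuation $v$, at most $3^n2^n|\mathcal S|$ tame matrices have a rich
valuation.

There are at most $4^n$ index sequences $i_1\le\dots\le i_n$. Fix one of excess
at least $k$, and choose $r_1,\dots,r_n$ uniformly at random. It suffices to
show that the resulting system lies in $\mathcal S$ with probability
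$e^{-\Omega(k\log n)}$, as this absorbs every factor $e^{O(n)}$.

Choose $k'=\lceil k/2\rceil$ disjoint pairs $\{l,l+1\}$ with $i_l=i_{l+1}$. Let
$W$ be the $k'\times n$ matrix with the corresponding rows $r_l-r_{l+1}$, which
are independent. By (F3), applied to the matrix with rows $r_1,\dots,r_n$, we
have $\|W\|\le2\sqrt n\log n$ except with probability $e^{-\Omega(n\log^2n)}$.

Suppose that this bound holds and that the system lies in $\mathcal S$. Then
$Wv=0$ for the valuation $v$ of a tame matrix. With $B$ and $\mu$ taken from
that matrix, put $u_i=\lceil nv_i\rceil/n$ for $i\in B$ and
$u_i=\lceil n\mu\rceil/n$ otherwise. The vector $u$ belongs to a fixed set of
$e^{O(\log^2n)}$ vectors, all with entries at least $1/(3\sqrt n)$. By
Lemma~\ref{lem:flat}, $\|u-v\|^2=O(n^{-1}\log^3n)$, so $\|Wu\|^2=O(\log^5n)$.
Hence at least half of the entries of $Wu$ have absolute value at most
$n^{-1/3}$.

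For a fixed $u$, each entry is this small with probability $O(n^{-1/3})$ by
(F2), independently of the others. A union bound over $u$ and over the set of
small entries gives
\[
 e^{O(\log^2n)}\,2^{k'}\,O(n^{-1/3})^{k'/2}=e^{-\Omega(k\log n)},
\]
as required.
\qed
\end{proof}

To apply this lemma we need conditions that force richness. We use three more
notions for a valuation $v$.
\begin{itemize}
\item An index $i$ is \emph{ambiguous} if $\A_i$ contains two rows that are not
similar. Thus $N_i\ge2$ if $i$ is ambiguous, and $N_i\le2$ otherwise.
\item A \emph{relation} is a row $w\in\{-1,0,1\}^n$ with $wv=0$ and $w_j\ne0$
for some $j\ge3$. It is \emph{short} if it has at most $\delta n$ non-zero
entries.
\item The valuation is \emph{exceptional} if at least a fraction $(2/3)^n$ of
the matrices with this valuation have $\|H\|>4\sqrt n$.
\end{itemize}
By (F3),
\begin{equation}\label{eq:exc}
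 \Pr(v\text{ is exceptional})\le2^n(3/2)^n(81e^{-8})^n=e^{-\Omega(n)}.
\end{equation}

\begin{lemma}[Two sources of richness]\label{lem:greedy}
A valuation $v$ is rich in each of the following cases.
\begin{enumerate}
\item[(a)] $N_i\ge2^{k+1}$ for some $i$.
\item[(b)] $v$ is the valuation of a regular matrix, is not exceptional, has no
short relation, and has at least $\delta n$ ambiguous indices.
\end{enumerate}
\end{lemma}
\begin{proof}
First, vectors $g(i,r_i)$ with distinct indices $i$ and $r_i\in\A_i$ are
linearly independent. Indeed, extend the $r_i$ to a matrix $D'$ with valuation
$v$. The vectors are rows of $D'+V^{-2}$, and $(D'+V^{-2})V=D'V+V^{-1}$ is
strictly diagonally dominant because $1/v_i>D'_iv$.

Order the indices as $\pi(1),\dots,\pi(n)$ so that $N_{\pi(l)}$ is
non-increasing and the ambiguous indices come first. Start with $L=\{0\}$ and
process the indices in this order. At index $i$, repeat the following step as
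long as at least a third of the rows $r\in\A_i$ have $g(i,r)\notin L$: pick any
such $(i,r)$, and replace $L$ with the span of $L$ and $g(i,r)$.

Once $i$ has been processed, more than two thirds of the rows $r\in\A_i$ have
$g(i,r)\in L$. By the first paragraph, $\dim L\ge l$ after $\pi(l)$ has been
processed. So every run makes exactly $n$ picks, and its $l$-th pick is made at
one of $\pi(1),\dots,\pi(l)$. This pick has at least $N_{\pi(l)}/3$ options.
Hence there are at least $3^{-n}\prod N_i$ runs. Sorting the picks by index,
and keeping their order within each index, turns different runs into different
bases of $v$. It remains to show that every run has excess at least $k$.

In case (a), after $i=\pi(1)$ has been processed, $L$ contains more than $2^k$
vectors $g(i,r)$. By (F5), at least $k+1$ picks have index $i$.

In case (b), let $J$ consist of the first $m=\lfloor\delta n/2\rfloor$ indices
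in our order, which are all ambiguous. Let $L$ be the space just after they
have been processed. We show that $\dim L\ge m+k$. Then at least $m+k$ picks
share $m$ indices, as required.

More than a fraction $(2/3)^n$ of the matrices $D'$ with valuation $v$ satisfy
$g(i,D'_i)\in L$ for all $i\in J$. As $v$ is not exceptional, we can fix one of
them with $\|H'\|\le4\sqrt n$. For $i\in J$, a similarity class makes up at
most two thirds of $\A_i$. So there is $r_i\in\A_i$, not similar to $D'_i$,
with $g(i,r_i)\in L$. Then $w^{(i)}=r_i-D'_i$ is a relation and lies in $L$. It
is not short, so it has at least $\delta n/2$ non-zero entries outside $J$.

Let $M=I+V^2D'$, whose $i$-th row is $v_i^2g(i,D'_i)$. The space $LM^{-1}$
contains $e_i^T$ and $w^{(i)}M^{-1}$ for all $i\in J$. Let $Y$ be the matrix
with rows $w^{(i)}M^{-1}$, $i\in J$, restricted to the columns outside $J$.
Then $\dim L\ge m+\rank Y$.

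Whenever $w^{(i)}_l\ne0$, we have $w^{(i)}_lH'_{il}=-\frac12$. Moreover,
$\|w^{(i)}M^{-1}-w^{(i)}\|\le C_0$ by Lemma~\ref{lem:lin}(b), and the rows of
$H'$ have norm $\sqrt n/2$. Therefore
\[
 \Big|\sum_{i\in J,\ l\notin J}Y_{il}H'_{il}\Big|
 \ge m\big(\delta n/4-C_0\sqrt n/2\big)=\Omega(n^2).
\]
On the other hand, the left side is at most $\|H'\|$ times the sum of the
singular values of $Y$, and so at most $\|H'\|\,\|Y\|_F\sqrt{\rank Y}$. Since
$\|H'\|\,\|Y\|_F=O(n^{3/2})$, we obtain $\rank Y=\Omega(n)$, which exceeds $k$.
\qed
\end{proof}

\begin{definition}[Good Matrices]
A regular matrix $D$ is good if
\begin{description}
\item[(G1)] its valuation has no short relation;
\item[(G2)] its valuation has fewer than $\delta n$ ambiguous indices;
\item[(G3)] for every $w\in\{-1,0,1\}^n$ with more than $\delta n$ non-zero
entries, no interval of length $n^{1/4}$ contains more than $n/100$ of the
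entries of $wD$.
\end{description}
\end{definition}

\begin{lemma}[Reduction to good matrices]\label{lem:good}
The matrices that are not good contribute at most $e^{-\Omega(n)}$ to
$\mathbb EZ$.
\end{lemma}
\begin{proof}
By \eqref{eq:tame} and Lemmas~\ref{lem:rich} and~\ref{lem:greedy}(a),
\begin{equation}\label{eq:max}
 \Pr\big(\max\nolimits_iN_i\ge2^{k+1}\big)\le e^{-\Omega(n\sqrt{\log n})}.
\end{equation}
As $Z\le2^n$, this event contributes $e^{-\Omega(n)}$. Outside it,
$Z\le2^{k+1}=e^{o(n)}$. By \eqref{eq:tame}, it therefore suffices to show, for
each of (G1)--(G3), that $D$ is regular and violates it with probability
$e^{-\Omega(n)}$.

For (G1), fix $w\in\{-1,0,1\}^n$ with at most $\delta n$ non-zero entries, an
index $j\ge3$ with $w_j\ne0$, and all rows except $D_j$. If a regular
completion satisfies $wv=0$, then $c=w(I+V^2D)^{-1}$ has
$|c_j|\ge1-C_0\sqrt\delta\ge\frac12$ by Lemma~\ref{lem:lin}(b). By
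Lemma~\ref{lem:row}, all such completions have the same valuation, so there are
at most $N_j$ of them. Hence the probability that $D$ is regular, $wv=0$ and
$\max N_i<2^{k+1}$ is at most $2^{k+1-n}$. There are at most
$(200e)^{n/100}\le2^{n/10}$ choices of $w$. Together with \eqref{eq:max}, this
settles (G1).

The bound for (G2) now follows from \eqref{eq:exc} and Lemmas~\ref{lem:rich}
and~\ref{lem:greedy}(b).

For (G3), fix $w$. Under $P_0$ the entries of $wD$ are independent. By (F2),
each lies in a given interval of length $n^{1/4}$ with probability
$O(n^{-1/4})$. They are integers in $[-n,n]$, so only $2n+1$ intervals need to
be considered. Thus (G3) fails with $P_0$-probability at most
$3^n(2n+1)2^nO(n^{-1/4})^{n/100}=e^{-\Omega(n\log n)}$, and we conclude by
$\Pr\le2^nP_0$.
\qed
\end{proof}

\subsection{Alternative sets of attackers}

For good matrices we will resample a single row. This requires the subset sums
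of a typical valuation to be well spread, which we obtain by applying (F2) at
three scales, in the spirit of Hal\'asz \cite{halasz}. Put
\[
 \varepsilon_n=n^{-5/4}\log^2n .
\]

\begin{lemma}[Spread of subset sums]\label{lem:spread}
For each $j\ge3$ there is an event $\mathcal E_j$, determined by the rows other
than $D_j$ and of probability $1-e^{-\Omega(n^{3/4})}$, with the following
property. If $D\in\mathcal E_j$ is regular and $r\in\{0,1\}^n$ is uniform, then
$rv$ lies in any given interval of length $n^{-5/4}$ with probability
$O(\varepsilon_n)$.
\end{lemma}
\begin{proof}
Fix $\lfloor n/4\rfloor$ disjoint pairs $(a,b)$ of indices outside $\{1,2,j\}$.
Let $U$ be the set of all unpaired indices, so $|U|\ge n/2$. Call a pair
\emph{fine} if $d_a-d_b\in[n^{1/4},2n^{1/4}]$, and \emph{coarse} if
$d_a-d_b\in[\sqrt n,2\sqrt n]$. The variable $d_a-d_b+n$ is binomial with
parameters $2n$ and $\frac12$, so it takes each value within $2\sqrt n$ of its
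mean with probability $\Theta(n^{-1/2})$. Let $\mathcal E_j$ be the event that
the numbers of fine and of coarse pairs are both at least half of their
expectations, which are $\Theta(n^{3/4})$ and $\Theta(n)$. Its probability is
as claimed by (F1).

Let $D\in\mathcal E_j$ be regular, and put $q=H(v-\mu\one)$. Then $\|q\|=O(1)$
by Lemma~\ref{lem:flat}, and \eqref{eq:cat} gives
\[
 v_b-v_a=v_av_b\big(\mu(d_a-d_b)+q_a-q_b\big).
\]
Only $O(n^{2/3})$ entries of $q$ exceed $n^{-1/3}$ in absolute value. Avoiding
them, we select $\Theta(n^{3/4})$ fine pairs with $v_b-v_a=\Theta(n^{-5/4})$
and $\Theta(n)$ coarse pairs with $v_b-v_a=\Theta(1/n)$.

Condition on $r_a+r_b$ for each selected pair, and on the coordinates of $r$ in
all other pairs. Except with probability $e^{-\Omega(n^{3/4})}$, at least a
quarter of the selected pairs of each kind have $r_a+r_b=1$. Then $rv$ is a
constant plus $X_1+X_2+X_3$, with independent terms. Here $X_1$ is a sum of
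$\Theta(n^{3/4})$ terms of size $\Theta(n^{-5/4})$ with independent uniform
signs, $X_2$ is such a sum of $\Theta(n)$ terms of size $\Theta(1/n)$, and
$X_3=\sum_{i\in U}r_iv_i$.

By (F1), $|X_1|\le n^{-7/8}\log n$ and $|X_2|\le n^{-1/2}\log n$, except with
probability $e^{-\Omega(\log^2n)}$. If these bounds hold and $rv$ lies in the
given interval, then the following three events occur:
\begin{itemize}
\item $X_3$ lies in a fixed interval of length $O(n^{-1/2}\log n)$;
\item $X_2$ lies in an interval of length $O(n^{-7/8}\log n)$ determined by
$X_3$;
\item $X_1$ lies in an interval of length $n^{-5/4}$ determined by $X_2$ and
$X_3$.
\end{itemize}
By (F2), their successive conditional probabilities are $O(n^{-1/2}\log n)$,
$O(n^{-3/8}\log n)$ and $O(n^{-3/8})$. The product is $O(\varepsilon_n)$.
\qed
\end{proof}

\begin{proposition}[Few alternatives]\label{prop:Z}
Under both $P_0$ and $P_1$, we have $\mathbb EZ=O(\varepsilon_n)$.
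\end{proposition}
\begin{proof}
Let $D$ be good and let $r$ be counted by $Z(D)$. Then $w=r-D_1$ is a relation,
and it is not short. Put $c=w(I+V^2D)^{-1}$. Call $j\ge3$ a \emph{pivot} of
$(D,r)$ if
\begin{enumerate}
\item[(i)] $j$ is not ambiguous and $|v_j-\mu|\le n^{-0.9}$;
\item[(ii)] $|c_j|\ge n^{-0.9}$;
\item[(iii)] $|c_j|\le n^{-0.4}$, or $w$ has fewer than $n/4$ zero entries.
\end{enumerate}

We first show that there are at least $n/5$ pivots. By (G2) and
Lemma~\ref{lem:flat}, condition (i) fails for at most $n/100+O(n^{0.8})$
indices. By Lemma~\ref{lem:lin}(b), $|c_j-w_j|\le n^{-0.4}$ for all but
$O(n^{0.8})$ indices. Discard both sets of exceptions and the indices $1,2$. If
$w$ has fewer than $n/4$ zero entries, every remaining $j$ with $w_j\ne0$ is a
pivot, and we are done.

Otherwise, every remaining $j$ with $w_j=0$ satisfies (i) and (iii). To check
(ii), put
\[
 y=cV^2-\mu^2w=(c-w)V^2+w(V^2-\mu^2I).
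\]
Then $\|y\|=O(1/n)$ and $\|yH\|=O(n^{-1/2})$. Discard also the $O(n^{0.8})$
indices with $|(yH)_j|>n^{-0.9}$. For $w_j=0$, the identity $c+cV^2D=w$ gives
\[
 -c_j=\mu^2(wD)_j+\tfrac12y\one+(yH)_j .
\]
So if a remaining $j$ with $w_j=0$ violates (ii), then $(wD)_j$ lies in an
interval of length $O(n^{0.1})$ that does not depend on $j$. By (G3), there are
at most $n/100$ such $j$. This leaves at least $n/4-n/50-o(n)\ge n/5$ pivots.

Let $Z_j(D)$ be the number of rows $r$ counted by $Z(D)$ for which $j$ is a
pivot, with $Z_j(D)=0$ if $D$ is not good. By Lemma~\ref{lem:good},
\[
 \mathbb EZ\le\frac5n\sum_{j\ge3}\mathbb EZ_j+e^{-\Omega(n)}.
\]
It remains to prove $\mathbb EZ_j=O(\varepsilon_n)$. Fix $j$ and all rows
except $D_j$. Say that $r$ \emph{occurs} if it is counted by $Z_j(D)$ for some
completion $D$. For a fixed $r$, all these completions have the same valuation,
by (ii) and Lemma~\ref{lem:row}. As $j$ is not ambiguous, there are at most two
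of them. So the conditional expectation of $Z_j$ is at most twice the fraction
of rows $r\in\{0,1\}^n$ that occur. In particular it is at most $2$, and we may
assume that $\mathcal E_j$ holds and that some row occurs.

Fix a completion $D'$ with $Z_j(D')>0$. At most a fraction $e^{-n/8}$ of all
rows agree with $D_1$ in fewer than $n/4$ coordinates. Let $r$ be any other row
that occurs, say with the completion $D$. Condition (i) holds for both $D$ and
$D'$. By Lemma~\ref{lem:row}, $t=v'_j-v_j$ thus satisfies
$|t|\le2n^{-0.9}+O(|t|/n)$, so $|t|\le3n^{-0.9}$. The same lemma and (iii) give
\[
 |rv'-D_1v'|\le3n^{-0.9}\big(n^{-0.4}+O(1/n)\big)=O(n^{-1.3}).
\]
Hence $rv'$ lies in the interval of length $n^{-5/4}$ centred at $D_1v'$.
Neither $v'$ nor this interval depends on $r$. By Lemma~\ref{lem:spread}, the
fraction of such $r$ is $O(\varepsilon_n)$.
\qed
\end{proof}

\subsection{Ties of the categoriser-based ranking semantics}

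We can now show that twins account for almost all of the tie probability.

\begin{theorem}[Tie probability of the categoriser]\label{thm:cat}
In a uniformly random framework on $n$ arguments, the probability that two
arguments which are not twins have equal strength is
$O(\varepsilon_nn^22^{-n})$, where $\varepsilon_n=n^{-5/4}\log^2n$.
Consequently,
\[
 p_n(\mathrm{Cat})=\Big(\frac32+O(\varepsilon_n)\Big)\binom n2 2^{-n}.
\]
\end{theorem}
\begin{proof}
Suppose that $x_1,x_2$ are tied but are not twins in a matrix $D'$ with
valuation $v$. Let $r=D'_1$, and obtain $D$ by replacing this row with $D'_2$.
Since $\A_1(v)=\A_2(v)$, the matrix $D$ also has valuation $v$. If $r$ were
similar to $D'_2$, then $rv=D'_2v$ and $v_1=v_2$ would make $x_1,x_2$ twins in
$D'$. So $r$ is counted by $Z(D)$.

The map $D'\mapsto(D,r)$ is injective, and $2^{n^2-n}$ matrices satisfy
$D_1=D_2$. By Proposition~\ref{prop:Z} for $P_1$, the fraction of matrices $D'$
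of this kind is $O(\varepsilon_n2^{-n})$. Summing over all pairs proves the
first statement. By Proposition~\ref{prop:twins} and the Bonferroni
inequalities, twins exist with probability
$\frac32\binom n22^{-n}-O(n^44^{-n})$, and twins are always tied.
\qed
\end{proof}

The uniqueness theorem of \cite{pu} says that a framework determines its
valuation. The converse fails in Example~1, but it holds almost always.

\begin{theorem}[Uniqueness of the framework]\label{thm:det}
All but a fraction $O(n^{-1/4}\log^2n)$ of the frameworks on
$\{x_1,\dots,x_n\}$ share their valuation with no other framework on these
arguments.
\end{theorem}
\begin{proof}
If $N_1\ge2$, then $Z\ge1$ or $v_1=v_2$. By Proposition~\ref{prop:Z} for $P_0$
and Theorem~\ref{thm:cat}, $P_0(N_1\ge2)=O(\varepsilon_n)$. By symmetry, all
$N_i$ equal $1$ except with probability $O(n\varepsilon_n)$.
\qed
\end{proof}

\section{Relating ties with ranking axioms}

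We now ask how far Theorem~\ref{thm:cat} can be improved by changing the
semantics. Among the axioms of \cite{amgoud} considered in \cite{pu}, the
categoriser satisfies the following six \cite[Thm.~3]{pu}. We state {\sf (VP)}
and {\sf (DP)} in their strict forms.

\begin{description}
\item[Abstraction {\sf (Ab)}.] Isomorphisms of frameworks preserve the ranking.
\item[Independence {\sf (In)}.] The ranking of a union of weakly connected
components is the restriction of the ranking of the whole framework.
\item[Void Precedence {\sf (VP)}.] If $x$ is unattacked and $y$ is attacked,
then $x\succ y$.
\item[Defense Precedence {\sf (DP)}.] If $|\Att(x)|=|\Att(y)|$, some attacker
of $x$ is attacked, and no attacker of $y$ is attacked, then $x\succ y$.
\item[Counter-Transitivity {\sf (CT)}.] If there is an injection
$\varphi:\Att(x)\to\Att(y)$ with $\varphi(a)\succeq a$ for all $a$, then
$x\succeq y$.
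\item[Strict Counter-Transitivity {\sf (SCT)}.] If such a $\varphi$ is
\emph{strict}, meaning that it is not onto or that $\varphi(a)\succ a$ for some
$a$, then $x\succ y$.
\end{description}

One of these axioms already forces a tie in five of the six patterns of twins.

\begin{theorem}[Lower bound on ties]\label{thm:low}
Every ranking-based semantics $\Gamma$ that satisfies {\sf (CT)} has
\[
 p_n(\Gamma)\ge\frac54\binom n22^{-n}-O(n^44^{-n}).
\]
\end{theorem}
\begin{proof}
Let $x,y$ be twins that are not rivals. If $\Att(x)=\Att(y)$, then {\sf (CT)}
with the identity map gives $x\simeq y$. Otherwise $\Att(x)=S\cup\{x\}$ and
$\Att(y)=S\cup\{y\}$ with $x,y\notin S$. By totality we may assume
$y\succeq x$. The map that fixes $S$ and sends $x$ to $y$ then gives
$x\succeq y$, so again $x\simeq y$. The bound follows from
Proposition~\ref{prop:twins} and the Bonferroni inequalities.
\qed
\end{proof}

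To attain this bound we have to separate rivals. Some care is needed, because
{\sf (CT)} also compares arguments in different components, while {\sf (In)}
forbids us to adapt the ranking of one component to the others. We will use a
secondary score that prevents conflicts between non-isomorphic components. Call
an argument \emph{even} or \emph{odd} according to the parity of its number of
attackers.

\begin{definition}[Special Framework]
A weakly connected framework is special if
\begin{description}
\item[(S1)] exactly one pair of distinct arguments has equal strength, and
these two are rivals;
\item[(S2)] some third argument is attacked by exactly one of the rivals;
\item[(S3)] every argument has an even attacker and an odd attacker.
\end{description}
By (S1), there is a unique strongest argument as in (S2). The rival that
attacks it is the winner.
\end{definition}

\begin{definition}[Refined Categoriser Semantics]
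Number the isomorphism classes of special frameworks $1,2,\dots$. For an
argument $x$ in any framework, let $m(x)$ be the number of its weakly connected
component if that component is special, and $0$ otherwise. Put
\[
 \tau(x)=3\,m(x)\,(-1)^{|\Att(x)|}+
 \begin{cases}1&\text{if $x$ is the winner of a special component,}\\
 0&\text{otherwise.}\end{cases}
\]
The semantics $\mathrm{Cat}^+$ puts $x\succeq y$ iff
$(v(x),\tau(x))\ge(v(y),\tau(y))$ in the lexicographic order.
\end{definition}

\begin{theorem}[The lower bound is attained]\label{thm:opt}
The semantics $\mathrm{Cat}^+$ keeps every strict comparison of $\mathrm{Cat}$
and satisfies {\sf (Ab)}, {\sf (In)}, {\sf (VP)}, {\sf (DP)}, {\sf (CT)} and
{\sf (SCT)} on all finite frameworks. Moreover,
\[
 p_n(\mathrm{Cat}^+)=\Big(\frac54+O(\varepsilon_n)\Big)\binom n22^{-n}.
\]
\end{theorem}
\begin{proof}
Strict comparisons are kept by definition. The pair $(v(x),\tau(x))$ depends
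only on the component of $x$ and is preserved by isomorphisms, which gives
{\sf (Ab)} and {\sf (In)}. Under the hypothesis of {\sf (VP)} or {\sf (DP)},
equation \eqref{eq:cat} gives $v(x)>v(y)$.

For {\sf (CT)} and {\sf (SCT)}, let $\varphi:\Att(x)\to\Att(y)$ be an injection
with $\varphi(a)\succeq a$ for all $a$. We show that either $x\succ y$, or
$x\simeq y$ and $\varphi$ is not strict. Since $v(\varphi(a))\ge v(a)$,
equation \eqref{eq:cat} gives $v(x)\ge v(y)$, and we may assume equality. Then
$\varphi$ is a bijection that preserves strength, and so
$\tau(\varphi(a))\ge\tau(a)$ for all $a$.

If $m(x)>m(y)$, take an even attacker $a$ of $x$, which exists by (S3). Then
\[
 \tau(a)\ge3m(x)>3m(y)+1\ge\tau(\varphi(a)).
\]
If $m(x)<m(y)$, take an odd attacker $\varphi(a)$ of $y$. Then
\[
 \tau(\varphi(a))\le-3m(y)+1<-3m(x)\le\tau(a).
\]
Both cases are impossible, so $m(x)=m(y)$. If this number is $0$, then $\tau$
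vanishes on both components, so $x\simeq y$ and $\varphi$ is not strict.

Otherwise the two components are isomorphic and special. Transporting $y$ and
$\varphi$ along an isomorphism, we may assume that they coincide. If $x=y$,
then $\varphi$ is a permutation of a finite set that never lowers $\tau$. Hence
it preserves $\tau$ and is not strict. If $x\ne y$, then $x,y$ are the rivals.
Now $\varphi(y)$ is an attacker of $y$ with the strength of $y$, so
$\varphi(y)=x$ and $\tau(x)\ge\tau(y)$. The rivals have the same parity and
exactly one is the winner, so $\tau(x)\ne\tau(y)$. Thus $x\succ y$.

It remains to bound $p_n(\mathrm{Cat}^+)$ from above, since
Theorem~\ref{thm:low} gives the lower bound. A tie of $\mathrm{Cat}^+$ is a tie
of $\mathrm{Cat}$. By Theorem~\ref{thm:cat} and Proposition~\ref{prop:twins},
outside an event of probability $O(\varepsilon_nn^22^{-n})$ the categoriser has
at most one tie, and that tie is between twins. Twins that are not rivals
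exist with probability at most $\frac54\binom n22^{-n}$. If the only tie is
between rivals, it is broken whenever the framework is weakly connected and
satisfies (S2) and (S3). So it suffices to show that, given that $x_1,x_2$ are
rivals, each of these three properties fails with probability
$e^{-\Omega(n)}$.

Under this condition, the rows $D_3,\dots,D_n$ and the common last $n-2$
entries of $D_1$ and $D_2$ are independent and uniform. Except with probability
at most $n^2(3/4)^{n-2}$, any two arguments attack a common argument, which
gives weak connectivity. Property (S2) fails with probability $2^{2-n}$. For
(S3), expose the columns $3,\dots,n$. Except with probability
$e^{-\Omega(n)}$, every argument has at least $n/4$ attackers among
$x_3,\dots,x_n$. The first column still makes the parities of $x_3,\dots,x_n$
independent and uniform. So (S3) then fails with probability at most
$n2^{1-n/4}$.
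\qed
\end{proof}

\begin{remark}
The score $\tau$ serves only to show that the lower bound is sharp, and we do
not propose it as a measure of acceptability. By Theorems~\ref{thm:cat}
and~\ref{thm:low}, every counter-transitive semantics $\Gamma$ has
$\liminf_n p_n(\Gamma)/p_n(\mathrm{Cat})\ge\frac56$, whether or not it refines
the categoriser.
\end{remark}

\section{Conclusion}

In this paper, we determined the asymptotic tie probability of the
categoriser-based ranking semantics on uniformly random frameworks, and showed
that it is almost entirely due to twins. The same estimate shows that the
valuation determines almost every framework. We then proved that the six
axioms allow the leading constant to be lowered from $\frac32$ to $\frac54$ and
no further. These results concern exact equality of strengths under the uniform
distribution. Sparse frameworks, the size of the gaps between unequal
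strengths, and the true order of the exceptional fraction in
Theorem~\ref{thm:det} are left for future work.

\end{document}
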